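# Higher-Order Approximation Fixpoint Theory without Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximation Fixpoint Theory (AFT) has been extended to higher-order logic programs by building one approximation space for each simple type. Languages such as HiLog have no types and allow self-application, so this method does not reach them. For every regular uncountable cardinal $\kappa$, we construct an approximation space that contains its own space of $\kappa$-continuous operators, and in which Curry's combinator $Y$ computes the well-founded fixpoint of each such operator. We obtain an extensional well-founded semantics for type-free programs with negation whose rule heads have distinct variables as arguments. This semantics is a partial stable model of the ground instantiation, so it preserves every definite answer of the well-founded semantics of HiLog. For large enough $\kappa$, it agrees with the semantics of Pollaci et al. (2024) on all typed programs over a countable domain. Its finite parameter-free programs define exactly the $\Sigma^1_2$ sets, so no computable translation reduces it to HiLog.

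**Keywords:** Approximation fixpoint theory, Higher-order definitions, Reflexive objects, HiLog.

## 1 Introduction

Approximation Fixpoint Theory (Denecker et al. 2000, 2004) derives the semantics of a non-monotonic logic from a monotone operator, called an *approximator*, on a space of partially specified objects. For logic programs, the *well-founded fixpoint* of the standard approximator is the well-founded model.

In a higher-order program, one partially specified predicate may be applied to another. Charalambidis et al. (2018) handled this with a hierarchy of function spaces indexed by simple types. Pollaci et al. (2024) explained that hierarchy through Cartesian closed categories, identified its exact elements, and corrected its treatment of existential variables. The resulting semantics is *extensional*: predicates with the same input-output behaviour are interchangeable. Their paper ends by asking how this semantics relates to HiLog (Chen et al. 1993) and to Prolog with meta-predicates.

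Two obstacles stand in the way. The first is that those languages have no types, so rules such as `w X ← X X` and `r X ← ∼(X X)` are legal. A space for them must contain its own function space. If all monotone functions are admitted, as in the categories of Pollaci et al., no non-trivial cpo does (Dilworth and Gleason 1962).

The second is that the well-founded semantics of HiLog, obtained by grounding (Ross 1994), is not extensional. Rondogiannis and Symeonidou (2017) showed this with the program

```
s Q ← Q (s Q).     p R ← R.     q R ← ∼(n R).     n R ← ∼R.
```

Here `p` and `q` both behave as the identity, but grounding makes `s p` false and leaves `s q` undefined. An extensional semantics can thus at best refine that of HiLog.

The question we study is whether one extensional semantics can cover type-free programs, refine HiLog, and restrict to the typed semantics. Scott's classical solution of domain equations does not suffice. There $Y$ computes least fixpoints (Park 1976), so `w w` is undefined, whereas a logic programmer expects it to be false. We therefore put the well-founded semantics into the space itself. An element will be a set of possibly circular statements about input-output behaviour, and an infinite regress will be allowed only if it eventually consists of statements of falsity.

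Our contributions are the following.

1. We construct an approximation space $D\cong\mathbf 3\times[D\to D]$, where $[D\to D]$ consists of the $\kappa$-continuous operators (Theorem 1). In $D$, the combinator $Y$ computes their well-founded fixpoints (Theorem 2). For suitable $\kappa$, every well-founded fixpoint in the AFT of Charalambidis et al. (2018) arises this way (Corollary 1).
2. We give an extensional well-founded model to every type-free program whose rule heads have distinct variables as arguments. This restriction, due to Wadge (1991), is also imposed in the typed language. The model induces a partial stable model of the ground instantiation (Theorem 3).
3. For $\kappa>\beth_\omega$ and a countable domain of individuals, erasing the types of a program does not change its well-founded semantics (Theorem 4).
4. Finite parameter-free programs define exactly the $\Sigma^1_2$ sets (Theorem 5), whereas HiLog defines only $\Pi^1_1$ sets.

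To our knowledge, all earlier extensional semantics for higher-order programs with negation are typed, including those of Bogaerts et al. (2024) and Charalambidis et al. (2026). Several of our tools come from elsewhere. Presenting a model by sets of tokens goes back to Scott (1976) and Engeler (1981). Flagg and Myhill (1989) used $\kappa$-continuity to accommodate quantifiers, and Restall (2017) applied Scott's construction to extensional type-free classes. Vial (2018) typed $Y$ with circular intersection types, without a condition on infinite branches. Kobayashi and Ong (2009) and Grellois and Melliès (2015) imposed parity conditions on typing derivations of simply typed recursion. Our branch condition is the well-founded one of justification theory (Denecker et al. 2015). The new step is to impose it on the tokens themselves, where it both guarantees consistency and determines $Y$.

Section 2 fixes the background. Section 3 constructs $D$, and Section 4 computes $Y$. Section 5 treats logic programs, and Section 6 concludes.

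## 2 Preliminaries

### 2.1 Approximation Fixpoint Theory

We use the version of AFT of Charalambidis et al. (2018), as presented by Pollaci et al. (2024). Let $L$ and $U$ be complete lattices inside a poset $L\cup U$ whose least and greatest elements belong to both. We require that the join in $L$ of elements below some $y\in U$ is below $y$, and dually for meets in $U$. The *approximation space* $L\otimes U$ consists of the pairs $(x,y)\in L\times U$ with $x\le y$. Its *precision order* is given by $(x,y)\le_p(x',y')$ iff $x\le x'$ and $y'\le y$.

Two pairs are *compatible* if they have a common upper bound. This holds iff $x\le y'$ and $x'\le y$. Joins of compatible pairs and of chains exist and are computed componentwise.

An *approximator* is a $\le_p$-monotone operator $F=(F_1,F_2)$ on $L\otimes U$. Starting from $(x^0,y^0)=(\bot,\top)$ and taking joins at limits, let

- $x^{\alpha+1}$ be the least fixpoint of $F_1(\cdot,y^\alpha)$ on $\{x\in L\mid x\le y^\alpha\}$;
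- $y^{\alpha+1}$ be the least fixpoint of $F_2(x^\alpha,\cdot)$ on $\{y\in U\mid x^\alpha\le y\}$.

This sequence is well defined and increasing, and its final value $\mathrm{wf}(F)$ is a fixpoint of $F$ (Denecker et al. 2004; Charalambidis et al. 2018). It is the *well-founded fixpoint*. As least fixpoints are least prefixpoints, we have:

**(M)** If $\mathrm{wf}(F)=(x,y)$, $x\le y'\le y$ and $F_2(x,y')\le y'$, then $y'=y$.

The next notion adapts the well-founded inductions of Denecker and Vennekens (2007). We write $z_{<\xi}$ for the join of the $z_\zeta$ with $\zeta<\xi$, and $\oplus$ for the natural sum of ordinals.

**Definition 1.** An *induction* for $F$ is a $\le_p$-increasing transfinite sequence $z_\xi=(x_\xi,y_\xi)$ such that $x_\xi\le F_1(z_{<\xi})$ and $F_2(z_\xi)\le y_\xi$ for all $\xi$.

**Lemma 1.** *Some induction ends in $\mathrm{wf}(F)$, and every member of every induction is $\le_p\mathrm{wf}(F)$.*

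*Proof.* Between stages $\alpha$ and $\alpha+1$ above, insert the pairs $(x^\alpha\vee v_\beta,y^\alpha)$, where $v_\beta=F_1(\bigvee_{\gamma<\beta}v_\gamma,y^\alpha)$ are the iterates converging to $x^{\alpha+1}$. In the resulting sequence, each $x_\xi$ is a join of earlier lower bounds and possibly a value of $F_1$ at a pair below $z_{<\xi}$. This gives the first condition by induction on $\xi$. The second follows from $F_2(x^\alpha,y^{\alpha+1})=y^{\alpha+1}$ and monotonicity.

Next, members $z_\xi$ and $z'_\zeta$ of two inductions are compatible, by induction on $\xi\oplus\zeta$. Indeed, $z=z_{<\xi}\sqcup z'_\zeta$ exists by hypothesis, so $x_\xi\le F_1(z)\le F_2(z)\le y'_\zeta$. The other inequality is symmetric.

Finally, let $\mathrm{wf}(F)=(x,y)$ and assume $z_{<\xi}\le_p(x,y)$. Then $x_\xi\le F_1(x,y)=x$. By compatibility, $(x,y\wedge y_\xi)$ lies in the space, and by monotonicity $F_2(x,y\wedge y_\xi)\le y\wedge y_\xi$. By (M), $y\le y_\xi$. ∎

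Let $\mathbf 3=\{\mathbf t,\mathbf f,\mathbf u\}$, with $\mathbf u$ least precise. Let $\mathcal O$ be a family of subsets of a set $X$ that contains $X$ and is closed under arbitrary unions. Take $L=\mathcal O$, and let $U$ consist of the complements. Then $L\otimes U$ is the space of functions $X\to\mathbf 3$ whose preimages of $\mathbf t$ and $\mathbf f$ are in $\mathcal O$, ordered pointwise.

In such a space, put $z_\xi^{\mathbf t}=z_{<\xi}$ and $z_\xi^{\mathbf f}=z_\xi$. An increasing sequence is then an induction iff *wherever $z_\xi$ takes a value $s\in\{\mathbf t,\mathbf f\}$, so does $F(z_\xi^s)$*. From now on, $s$ ranges over $\{\mathbf t,\mathbf f\}$.

### 2.2 Typed Programs

We recall the semantics of Pollaci et al. (2024). The types are $\iota$ and the predicate types $\rho_1\to\dots\to\rho_n\to o$. The space $\mathit{App}(\iota)$ is a set of individuals with the discrete order, which we take to be a subset of $\mathbb N$. For a predicate type, $\mathit{App}(\rho_1\to\dots\to\rho_n\to o)$ consists of the monotone functions from $\prod_i\mathit{App}(\rho_i)$ to $\mathbf 3$. It is a space of the above form, with $\mathcal O$ the upward closed sets. Individuals are *exact*, and a predicate is exact if it is two-valued on exact arguments.

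A program is a finite set of rules $p\,X_1\cdots X_n\leftarrow L_1,\dots,L_m$ with distinct variables $X_i$. Each literal is a term of type $o$, the negation of such a term, or an equality of individuals. Terms are built from constants and variables by application.

For an interpretation $I$, the value $\Psi_P(I)(p)(\bar d)$ is the Kleene disjunction of the bodies of the rules for $p$. Here the head variables take the values $\bar d$, and the other variables range over exact elements. The well-founded model is $\mathrm{wf}(\Psi_P)$.

## 3 The Reflexive Approximation Space

Fix a regular uncountable cardinal $\kappa$, and call a set *small* if its cardinality is below $\kappa$.

A *token* has the form $(A_1,\dots,A_n\Rightarrow s)$, where $n\ge0$ and the *premise sets* $A_i$ are small sets of tokens. It describes a predicate that returns $s$ on any $n$ arguments satisfying $A_1,\dots,A_n$. It is *positive* if $s=\mathbf t$ and *negative* otherwise. Members of the $A_i$ are its *premises*.

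Tokens may be circular. Formally, they form the final coalgebra of the functor $X\mapsto(\mathcal P_{<\kappa}X)^*\times\{\mathbf t,\mathbf f\}$, which exists because the functor is accessible (Barr 1993). Thus a token is determined by its premise sets and its sign, and every system of equations $a_j=(\bar A_j\Rightarrow s_j)$, with small $A_{j,i}$ consisting of unknowns and tokens, has a solution.

**Definition 2.** A *branch* is a sequence of tokens in which each token is followed by one of its premises. A token is *founded* if every branch starting from it contains only finitely many positive tokens.

For example, $a=(\{a\}\Rightarrow\mathbf f)$ is founded and $b=(\{b\}\Rightarrow\mathbf t)$ is not.

Suppose a directed graph has no infinite path with infinitely many positive nodes. Then the relation "reachable by a path that uses an edge leaving a positive node" is well-founded. Its ordinal rank does not increase along edges, and decreases along edges that leave a positive node. For founded tokens we denote this rank by $\mathrm{rk}$.

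**Definition 3.** Let $a=(\bar A\Rightarrow s)$ and $b=(\bar B\Rightarrow s')$ be founded tokens.

1. They *conflict*, written $a\mathbin\#b$, if they have the same arity, $s\ne s'$, and $A_i\parallel B_i$ for all $i$. Here $A\parallel B$ means that no member of $A$ conflicts with a member of $B$.
2. The relation $\sqsubseteq$ is the greatest one such that $a\sqsubseteq b$ implies the following: $a$ and $b$ have the same arity, $s=s'$, and for all $i$, each member of $B_i$ is $\sqsubseteq$ some member of $A_i$.

The first clause is a recursion on $\mathrm{rk}(a)\oplus\mathrm{rk}(b)$. This sum decreases because one of two tokens of opposite signs is positive. The second clause is a greatest fixpoint, so its implication is an equivalence and $\sqsubseteq$ is a preorder. Intuitively, $a\sqsubseteq b$ says that $b$ entails $a$.

**Lemma 2.** *If $a\sqsubseteq c$ and $a\mathbin\#b$, then $c\mathbin\#b$.*

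*Proof.* We use induction on $\mathrm{rk}(a)\oplus\mathrm{rk}(b)\oplus\mathrm{rk}(c)$. Suppose that $c'\in C_i$ conflicts with $b'\in B_i$. Choose $a'\in A_i$ with $c'\sqsubseteq a'$. By hypothesis $a'\mathbin\#b'$, which contradicts $a\mathbin\#b$. ∎

A set $A$ is *coherent* if $A\parallel A$. Let $T$ be the set of founded tokens such that all premise sets of all tokens on their branches are coherent. For $A\subseteq T$, put ${\downarrow}A=\{a\in T\mid a\sqsubseteq b\text{ for some }b\in A\}$. By Lemma 2, $A\parallel B$ implies ${\downarrow}A\parallel B$.

**Definition 4.** $D$ is the set of coherent $x\subseteq T$ with ${\downarrow}x=x$, ordered by inclusion. For $x\in D$ and $\bar y\in D^n$, we put $x[\bar y]=s$ if $x$ contains a token $(\bar A\Rightarrow s)$ with $A_i\subseteq y_i$ for all $i$. Otherwise $x[\bar y]=\mathbf u$.

This is unambiguous, because two such tokens of opposite signs would conflict. For tokens in $T$, the definition of $\sqsubseteq$ gives

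$$(\bar A\Rightarrow s)\in x\iff x[{\downarrow}A_1,\dots,{\downarrow}A_n]=s.\tag{1}$$

An element is *compact* if it is ${\downarrow}A$ for a small $A$. A map into $\mathbf 3$ or $D$ is *continuous* if it is monotone, and each defined value or output token is already produced by compact elements below the inputs. Since $\kappa$ is regular, continuous maps compose. We write $[D\to D]$ for the continuous operators on $D$, ordered pointwise.

For arbitrary sets $X,Y$ of founded tokens, define *application* by

$$X\cdot Y=\{(\bar A\Rightarrow s)\mid (B,\bar A\Rightarrow s)\in X\text{ for some }B\subseteq Y\}.$$

It is monotone, and the definition of conflict gives

$$X\parallel X'\ \text{ and }\ Y\parallel Y'\quad\Longrightarrow\quad X\cdot Y\parallel X'\cdot Y'.\tag{2}$$

**Theorem 1.** *The map $x\mapsto x[\cdot]$ is an order isomorphism from $D$ onto the continuous functions $D^*\to\mathbf 3$, where $D^*=\bigcup_nD^n$. Hence $D$ is an approximation space. Application is a continuous operation on $D$ with $(x\cdot y)[\bar z]=x[y,\bar z]$, and $x\mapsto(x[\,],\ y\mapsto x\cdot y)$ is an order isomorphism $D\cong\mathbf 3\times[D\to D]$.*

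*Proof.* Each $x[\cdot]$ is continuous, and by (1) the map is an order embedding. Given a continuous $g$, let
$$x=\{(\bar A\Rightarrow s)\in T\mid g({\downarrow}\bar A)=s\}.$$
Monotonicity gives ${\downarrow}x=x$. If $(\bar A\Rightarrow\mathbf t)$ and $(\bar B\Rightarrow\mathbf f)$ in $x$ conflicted, the sets $A_i\cup B_i$ would be coherent. Then $g$ would be both true and false at the tuple of the ${\downarrow}(A_i\cup B_i)$. So $x\in D$, and $x[\cdot]=g$ by continuity.

Let $\mathcal O$ consist of the sets $O\subseteq D^*$ such that $\bar y\in O$ iff some compact tuple below $\bar y$ is in $O$. The continuous functions are exactly the space determined by $\mathcal O$ as in Section 2.1.

By (1) and continuity, $x\cdot y$ is the element corresponding to $\bar z\mapsto x[y,\bar z]$. Each token of $x\cdot y$ depends on one token of $x$ and a small subset of $y$, so application is continuous. Conversely, $v\in\mathbf 3$ and $F\in[D\to D]$ determine the continuous function with $g()=v$ and $g(y,\bar z)=F(y)[\bar z]$. This inverts the last map and preserves the order. ∎

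## 4 The Well-Founded Fixpoint as a Combinator

Curry's combinator is $Y=\lambda f.(\lambda x.f(x\,x))(\lambda x.f(x\,x))$. For $F\in[D\to D]$, Theorem 1 provides $\Delta\in D$ with $\Delta\cdot x=F(x\cdot x)$ for all $x$. The value of $Y$ at $F$ is $Y(F)=\Delta\cdot\Delta$.

**Theorem 2.** *For every $F\in[D\to D]$, we have $Y(F)=\mathrm{wf}(F)$.*

*Proof.* For $v=(A,\bar B\Rightarrow s)\in T$, write $v^-=(\bar B\Rightarrow s)$. By (1),

$$v\in\Delta\iff v^-\in F({\downarrow}A\cdot{\downarrow}A).\tag{3}$$

*Inclusion $\subseteq$.* Let $V$ be the set of tokens $(A,\bar B\Rightarrow s)\in\Delta$ with $A\subseteq\Delta$, so that $\Delta\cdot\Delta=\{v^-\mid v\in V\}$. Put
$$z_\xi={\downarrow}\{v^-\mid v\in V,\ \mathrm{rk}(v)\le\xi\}.$$
Let $v=(A,\bar B\Rightarrow s)\in V$ have rank at most $\xi$. Any $b\in{\downarrow}A\cdot{\downarrow}A$ satisfies $b\sqsubseteq v'^-$ for some $v'\in A$ whose first premise set is included in ${\downarrow}A$. Since ${\downarrow}A\subseteq\Delta$, we have $v'\in V$. Moreover $\mathrm{rk}(v')\le\xi$, strictly if $s=\mathbf t$. Hence ${\downarrow}A\cdot{\downarrow}A\subseteq z_\xi^s$, and (3) gives $v^-\in F(z_\xi^s)$. So $(z_\xi)$ is an induction, and Lemma 1 gives $\Delta\cdot\Delta\subseteq\mathrm{wf}(F)$.

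*Inclusion $\supseteq$.* Let $(w_\xi)$ be an induction ending in $w=\mathrm{wf}(F)$. For $a=(\bar A\Rightarrow s)\in w$, let $|a|$ be the least $\xi$ with $a\in w_\xi$. By continuity there is a small $S(a)\subseteq w_{|a|}^s$ with $a\in F({\downarrow}S(a))$.

Let $R(a)$ be the set of tokens reached from $a$ by one or more $S$-steps. It is small. Each $b\in R(a)$ has $|b|\le|a|$, strictly if $a$ is positive. Solve the equations
$$\hat a=(H_a,\bar A\Rightarrow s),\qquad H_a=\{\hat b\mid b\in R(a)\}\qquad(a\in w).$$

A branch from $\hat a$ either enters a token of $T$ or follows $R$ forever. In both cases it has finitely many positive tokens. Also, $\hat a\mathbin\#\hat b$ would imply $a\mathbin\#b$, so each $H_a$ is coherent. Thus $\hat a\in T$.

For $b\in S(a)$ we have $\hat b\in H_a$ and $H_b\subseteq H_a$, so $b\in H_a\cdot H_a$. Therefore $a\in F({\downarrow}H_a\cdot{\downarrow}H_a)$, and $\hat a\in\Delta$ by (3). This holds for all $a\in w$, so $H_a\subseteq\Delta$ and $a\in\Delta\cdot\Delta$. ∎

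The theorem extends to other applications of AFT, because $D$ contains every small approximation space.

**Corollary 1.** *Let $B=L\otimes U$ with $L\cup U$ small. There are monotone maps $e\colon B\to D$ and $r\colon D\to B$ with $re=\mathit{id}$ such that, for every approximator $G$ on $B$, the operator $eGr$ is continuous and $\mathrm{wf}(G)=r(Y(eGr))$.*

*Proof.* For $\alpha<\kappa$, solve
$$t_\alpha=(C_\alpha\Rightarrow\mathbf t),\qquad f_\alpha=(C_\alpha\Rightarrow\mathbf f),\qquad C_\alpha=\{t_\beta\mid\beta<\alpha\}\cup\{f_\alpha\}.$$
These tokens are founded, since the index never rises along a branch and drops whenever a positive token is entered.

We show by induction that $C_\alpha$ is coherent. For $\beta<\alpha$, coherence of $C_\beta$ gives $t_\beta\mathbin\#f_\beta$. So $C_\alpha\parallel C_\beta$ fails, and $t_\beta$ does not conflict with $f_\alpha$, as required. It follows that $t_\alpha\mathbin\#f_\beta$ iff $\alpha=\beta$, and that $t_\alpha\sqsubseteq t_\beta$ only if $\alpha=\beta$.

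Assign distinct indices to the members of the disjoint union of $L$ and $U$. For $l\in L$ and $m\in U$, let
$$a_l=(\{t_l\}\Rightarrow\mathbf t),\qquad b_m=(\{t_m\}\cup\{f_l\mid l\le m\}\Rightarrow\mathbf f).$$
These tokens lie in $T$ and are pairwise $\sqsubseteq$-incomparable, and $a_l\mathbin\#b_m$ iff $l\not\le m$. Define
$$e(x,y)={\downarrow}(\{a_l\mid l\le x\}\cup\{b_m\mid y\le m\}),$$
$$r(z)=\Big(\bigvee\{l\mid a_l\in z\},\ \bigwedge\{m\mid b_m\in z\}\Big).$$
The conditions on $L$ and $U$ give $r(z)\in B$, and incomparability gives $re=\mathit{id}$. As $r$ inspects only a small set of tokens, $F=eGr$ is continuous.

Both maps act on the two bounds separately, and $r$ preserves joins of chains. We have $Fe=eG$, $rF=Gr$, and $r(\bigcup_{\zeta<\xi}e(z_\zeta))=z_{<\xi}$. Hence $e$ sends inductions for $G$ to inductions for $F$, and $r$ sends inductions for $F$ to inductions for $G$. Lemma 1 gives $e(\mathrm{wf}(G))\subseteq\mathrm{wf}(F)$ and $r(\mathrm{wf}(F))\le_p\mathrm{wf}(G)$. So $r(\mathrm{wf}(F))=\mathrm{wf}(G)$, and Theorem 2 applies. ∎

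## 5 Type-Free Logic Programs

### 5.1 The Approximator

*Terms* are built by unrestricted application from variables, constants and *parameters*, which are elements of $D$. A *rule* has the form
$$p\,X_1\cdots X_n\leftarrow L_1,\dots,L_m.$$
Here $p$ is a constant, the $X_i$ are distinct variables, and each $L_j$ is a term or a negated term with no other variables. A *program* is a small set of rules over a small set of constants. It is *pure* if it has no parameters.

A rule with further variables in its body abbreviates the set of its instances. Such a variable may range over the closed terms, as in HiLog, or over any small subset of $D$. In pure programs it ranges over closed terms. Individuals and their equality are represented by parameters (Section 5.3).

An interpretation $I$ assigns an element of $D$ to each constant. Interpretations form a space of three-valued functions as in Section 2.1. Given $I$ and values $\bar x$ for the variables, a term $E$ has a value $\llbracket E\rrbracket_{I,\bar x}\in D$, computed by application. Its truth value is $\llbracket E\rrbracket_{I,\bar x}[\,]$.

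**Definition 5.** The value $\Psi_P(I)(p)[x_1,\dots,x_n]$ is the Kleene disjunction of the bodies, under $I$ and $\bar x$, of the rules for $p$ with $n$ head variables. The *well-founded model* of $P$ is $\mathcal M=\mathrm{wf}(\Psi_P)$.

Small disjunctions preserve continuity, since $\kappa$ is regular. So $\Psi_P$ is a well-defined approximator, by Theorem 1. For a closed term $u$, let $\llbracket u\rrbracket$ be its value under $\mathcal M$, and let $g(u)=\llbracket u\rrbracket[\,]$.

The semantics is extensional. If two closed terms give the same truth value on every tuple from $D$, Theorem 1 shows that they have the same value, so they are interchangeable inside every term.

In the remainder, $(w_\xi)$ is an induction ending in $\mathcal M$.

### 5.2 The Relation with HiLog

Let $\mathcal H$ be the set of closed terms over the constants and a small set of parameters including those of $P$. The *ground program* $G_P$ has $\mathcal H$ as its set of atoms and contains all closed instances of the rules. An atom $u$ headed by a parameter is treated as input: it receives the fact $u$ if $g(u)=\mathbf t$, the rule $u\leftarrow{\sim}u$ if $g(u)=\mathbf u$, and no rule otherwise. For a pure program and no parameters, $G_P$ is the usual HiLog instantiation.

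For $N\subseteq\mathcal H$, let $\Gamma(N)$ be the least set closed under the rules of $G_P$ whose negated atoms all lie outside $N$. Let $\mathit{Tr}$ be the set of atoms that $g$ makes true, and $\mathit{Po}$ the set of those it does not make false. Then $g$ is a *partial stable model* if $\mathit{Tr}=\Gamma(\mathit{Po})$ and $\mathit{Po}=\Gamma(\mathit{Tr})$.

**Theorem 3.** *For every program $P$, the valuation $g$ is a partial stable model of $G_P$.*

*Proof.* Since $\mathcal M$ is a fixpoint, $\Gamma(\mathit{Po})\subseteq\mathit{Tr}$ and $\Gamma(\mathit{Tr})\subseteq\mathit{Po}$. We prove the converse inclusions. We write $E(\bar u)$ for the instance of a term $E$ at $\bar u$.

*True atoms are derivable.* We use reducibility (Tait 1967). Define sets $R(u)\subseteq\llbracket u\rrbracket$, for all $u\in\mathcal H$ at once, by recursion on the rank of tokens:

- every negative token of $\llbracket u\rrbracket$ is in $R(u)$;
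- a token $(\bar A\Rightarrow\mathbf t)\in\llbracket u\rrbracket$ is in $R(u)$ iff $u\,\bar u\in\Gamma(\mathit{Po})$ for all $\bar u$ with $A_i\subseteq R(u_i)$.

If $a\sqsubseteq b\in R(u)$ and $a\in T$, then $a\in R(u)$, by induction on $\mathrm{rk}(a)\oplus\mathrm{rk}(b)$. The definition also gives $R(u)\cdot R(u')\subseteq R(u\,u')$, and $R(x)=x$ for a parameter $x$.

We show $w_\xi(p)\subseteq R(p)$ by induction on $\xi$. Let $(\bar A\Rightarrow\mathbf t)\in w_\xi(p)$ and $A_i\subseteq R(u_i)$. Some rule for $p$ has a true body under $w_{<\xi}$ and ${\downarrow}\bar A$. There, the value of each term $E$ is included in $R(E(\bar u))$. Hence the positive atoms of the instance at $\bar u$ are in $\Gamma(\mathit{Po})$, and its negated atoms are outside $\mathit{Po}$. So $p\,\bar u\in\Gamma(\mathit{Po})$.

It follows that $R(u)=\llbracket u\rrbracket$ for all $u$. Taking the token $(\Rightarrow\mathbf t)$ gives $\mathit{Tr}\subseteq\Gamma(\mathit{Po})$.

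*Unfounded atoms are false.* Let $Z=\mathcal H\setminus\Gamma(\mathit{Tr})$. Every ground rule with head in $Z$ has a *blocked* literal, meaning a positive literal in $Z$ or a negated atom in $\mathit{Tr}$. Atoms of $Z$ headed by a parameter are false by construction.

Choose small sets $C(u)\subseteq\llbracket u\rrbracket$ such that $(\Rightarrow s)\in C(u)$ whenever $g(u)=s$, and $C(u\,u')\subseteq C(u)\cdot C(u')$. They are obtained by adding witnesses in $\omega$ rounds, since $\mathcal H$ is small.

For each way of writing a constant-headed atom of $Z$ as $u\,u_1\cdots u_n$, with $n\ge0$, introduce an unknown, and solve
$$\tau(u;\bar u)=(A(u_1),\dots,A(u_n)\Rightarrow\mathbf f),$$
where $A(u)$ consists of $C(u)$ and all the $\tau(u;\bar u)$. The new tokens are negative, hence founded. We have

$$A(u\,u')\subseteq A(u)\cdot A(u'),\tag{4}$$

and $A(x)\subseteq x$ for a parameter $x$. Moreover, $(\Rightarrow\mathbf f)\in A(u)$ for $u\in Z$, and $(\Rightarrow\mathbf t)\in A(u)$ for $u\in\mathit{Tr}$.

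We claim that $A(p)\parallel w_\xi(p)$ for all constants $p$, by induction on $\xi$. A conflict would involve some $\tau(p;\bar u)$ and some $(\bar B\Rightarrow\mathbf t)\in w_\xi(p)$, with $A(u_i)\parallel{\downarrow}B_i$. Take a rule whose body is true under $w_{<\xi}$ and ${\downarrow}\bar B$. By (2), (4) and the hypothesis,
$$A(E(\bar u))\parallel\llbracket E\rrbracket_{w_{<\xi},{\downarrow}\bar B}$$
for each term $E$ of that rule. For a blocked literal of its instance, one side contains $(\Rightarrow\mathbf t)$ and the other $(\Rightarrow\mathbf f)$. This contradiction proves the claim.

By (2) and (4), $A(u)\parallel\llbracket u\rrbracket$ for all $u$. The positive tokens of $A(u)$ lie in $\llbracket u\rrbracket$, so $A(u)$ is coherent and the new tokens are in $T$. Thus $z(p)=\mathcal M(p)\cup{\downarrow}A(p)$ defines an interpretation with the same positive tokens as $\mathcal M$.

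By (4), the value of $E$ under $z$ and the ${\downarrow}A(u_i)$ includes $A(E(\bar u))$. So blocked literals are false there, and $\tau(p;\bar u)\in\Psi_P(z)(p)$. Everything false in $z$ is therefore false in $\Psi_P(z)$, and (M) gives $z=\mathcal M$. By (4) again, $A(u)\subseteq\llbracket u\rrbracket$ for all $u$, so every atom of $Z$ is false. ∎

The well-founded model of a ground program is its least precise partial stable model (Przymusinski 1990). This yields the comparison with HiLog.

**Corollary 2.** *Every atom that is true, or false, in the well-founded model of $G_P$ has the same value under $g$. In particular, $g$ is the least Herbrand model of a pure negation-free program, and the perfect model of a pure locally stratified one.*

**Example 1.** With the rules from the introduction, `w w` is false, by Corollary 2. The atom `r r` equals its own negation, so it is undefined. The constants `p` and `q` have the same value in $D$. As `s p` is false in HiLog, both `s p` and `s q` are false under $g$.

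### 5.3 The Relation with the Typed Semantics

In this subsection $\kappa>\beth_\omega$, so every $\mathit{App}(\rho)$ is small. We define maps $e\colon\mathit{App}(\rho)\to D$ by recursion on types.

For an individual $i$, let $e(i)[x_1,\dots,x_m]$ be true if $m=i$ and false otherwise. These elements are compact, maximal and distinct. For a predicate $d$, put
$$e(d)[\bar x]=s\iff d(\bar d)=s\text{ for some }\bar d\text{ with }e(d_i)\subseteq x_i\text{ for all }i.$$
In the other direction, each predicate type has a map $r$ given by $r(x)(\bar d)=x[e(\bar d)]$.

**Lemma 3.** *Each $e$ is a well-defined order embedding with compact values, and $e(d),e(d')$ are compatible only if $d,d'$ are. At predicate types, $re=\mathit{id}$, and $e(d)\subseteq x$ iff $d\le_pr(x)$.*

*Proof.* The case of $\iota$ is clear. Assume the lemma for the argument types. If $e(\bar d)$ and $e(\bar d')$ are below $\bar x$, then $\bar d$ and $\bar d'$ are compatible, so $d$ does not take opposite values on them. Hence $e(d)$ is well defined. It is generated by at most one token for each $\bar d$, so it is compact. As $e$ reflects the order at the argument types, $re=\mathit{id}$. The last equivalence is immediate from the definitions. The remaining claims follow by applying the monotone map $r$. ∎

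The *erasure* $P^\circ$ of a typed program $P$ forgets the types and makes three replacements:

- each individual $i$ becomes $e(i)$;
- each variable that occurs only in a body is instantiated by all $e(d)$ with $d$ exact of its type;
- equality becomes the parameter that is true at $(e(i),e(i))$, false at $(e(i),e(j))$ for $i\neq j$, and undefined elsewhere.

We write $E^\circ$ for the erasure of a term. No type checks or coercions are inserted. Below, $\mathcal M$ and $(w_\xi)$ refer to $P^\circ$, and $\mathcal W=\mathrm{wf}(\Psi_P)$.

**Theorem 4.** *Let $\kappa>\beth_\omega$, and let $P$ be a typed program over a countable domain. For every closed term $u$ of predicate type, $r(\llbracket u^\circ\rrbracket)=\llbracket u\rrbracket_{\mathcal W}$. In particular, $r(\mathcal M(p))=\mathcal W(p)$ for all predicate constants $p$, and closed atoms have the same truth value in both semantics.*

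*Proof.* *Step 1: the typed value is below the type-free one.* We have $r(e(d)\cdot e(d'))=d(d')$, hence $e(d(d'))\subseteq e(d)\cdot e(d')$. By induction on terms,
$$e(\llbracket E\rrbracket_{I,\bar d})\subseteq\llbracket E^\circ\rrbracket_{eI,e\bar d}.$$
So $\Psi_P(I)(p)(\bar d)=s$ implies $\Psi_{P^\circ}(eI)(p)[e\bar d]=s$. As $e$ preserves joins of chains, it sends inductions for $\Psi_P$ to inductions for $\Psi_{P^\circ}$. By Lemma 1, $e(\mathcal W(p))\subseteq\mathcal M(p)$ for all $p$. Therefore $\llbracket u\rrbracket_{\mathcal W}\le_pr(\llbracket u^\circ\rrbracket)$.

For the converse, the difficulty is that elements of $D$ can be told apart on ill-typed arguments. We show that an erased program never exploits this.

*Step 2: typed consistency.* Let $K_\rho\subseteq D$ be the least sets that are closed under well-typed application, contain $e(d)$ for $d\in\mathit{App}(\rho)$, and contain $w_\xi(p)$ and $w_{<\xi}(p)$ for predicate constants $p$ of type $\rho$.

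Define a symmetric relation $\smile$ on each $K_\rho$. At $\iota$ it is equality. At a predicate type, $x\smile y$ means that $x[\bar x]$ and $y[\bar y]$ are never opposite truth values when $\bar x\smile\bar y$. Application preserves $\smile$.

We show that $\smile$ is reflexive. First, the following hold by simultaneous induction on types:

- (a) if $x\smile y$, $e(d)\subseteq x$ and $e(d')\subseteq y$, then $d$ and $d'$ are compatible;
- (b) $e(d)\smile e(d)$.

For (a), evaluate $x$ and $y$ at $e(\bar d)$, using (b) for the argument types. For (b), opposite values at $\bar x\smile\bar y$ would, by (a), give compatible tuples on which $d$ takes opposite values.

Second, $w_\xi(p)\smile w_\zeta(p)$ for all $p$, by induction on $\xi\oplus\zeta$. Otherwise, by symmetry, we may assume $w_\xi(p)[\bar x]=\mathbf t$ and $w_\zeta(p)[\bar y]=\mathbf f$ with $\bar x\smile\bar y$. Some rule of $P^\circ$ then has a literal that is true under $(w_{<\xi},\bar x)$ and false under $(w_\zeta,\bar y)$. But $w_{<\xi}(q)\smile w_\zeta(q)$ for all $q$ by hypothesis. With (b), this shows that every well-typed term has $\smile$-related values in the two environments, a contradiction.

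So all generators of the $K_\rho$ are related to themselves, and hence so are all elements.

*Step 3: returning to the typed spaces.* Define $\delta\colon K_\rho\to\mathit{App}(\rho)$ by $\delta(e(i))=i$ and
$$\delta(x)(\bar d)=s\iff x[\bar x]=s\text{ for some }\bar x\in\textstyle\prod_iK_{\rho_i}\text{ with }\delta(\bar x)\le_p\bar d.$$
By induction on types, $\delta$ is well defined, and $x\smile y$ iff $\delta(x)$ and $\delta(y)$ are compatible. Indeed, by the hypothesis for the argument types, the clauses for $x$ and $y$ assign opposite values to some $\bar d$ exactly when $x\smile y$ fails. For $x=y$, Step 2 excludes this.

Another induction on types gives $r(x)\le_p\delta(x)$ and $\delta(e(d))\le_pd$. The first follows from $\delta(e\bar d)\le_p\bar d$. For the second, suppose $e(d)[\bar x]=s$ and $\delta(\bar x)\le_p\bar d$. Then $d(\bar d')=s$ for some $\bar d'$ with $e(\bar d')\subseteq\bar x$. By the first inequality, $\bar d'\le_p\delta(\bar x)\le_p\bar d$, so $d(\bar d)=s$.

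The definition also gives $\delta(x\cdot y)\le_p\delta(x)(\delta(y))$. Hence, when $z$ is $w_\xi$ or $w_{<\xi}$ and $\bar x$ is taken from the $K_{\rho_i}$,
$$\delta(\llbracket E^\circ\rrbracket_{z,\bar x})\le_p\llbracket E\rrbracket_{\delta z,\delta\bar x}.$$
Here a variable instantiated by $e(d)$ on the left has value $d$ on the right. So $\Psi_{P^\circ}(z)(p)[\bar x]=s$ implies $\Psi_P(\delta z)(p)(\delta\bar x)=s$.

Since $\delta(w_{<\xi})$ is the join of the earlier $\delta(w_\zeta)$, the sequence $(\delta w_\xi)$ is an induction for $\Psi_P$. Thus $\delta\mathcal M\le_p\mathcal W$, and
$$r(\llbracket u^\circ\rrbracket)\le_p\delta(\llbracket u^\circ\rrbracket)\le_p\llbracket u\rrbracket_{\mathcal W}.\qquad∎$$

Theorems 3 and 4 together answer the question about HiLog for the typed semantics itself.

**Corollary 3.** *Let $P$ be a typed program over a countable domain, in which every predicate variable of a rule occurs in its head. Then $\mathcal W$ induces a partial stable model of the well-typed ground instantiation of $P$. In particular, it agrees with every definite answer of the well-founded model of that instantiation.*

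*Proof.* The erased well-typed atoms and equalities form a set of atoms of $G_{P^\circ}$ that is closed under passing from the head of a rule to its body. A partial stable model restricts to a partial stable model on such a set. ∎

### 5.4 Expressive Power

We represent binary strings by terms. The empty string is `nil`, and $\sigma i$ is $\mathtt b_i\,\sigma$, with the rules

```
nil A B C ← A.      b0 W A B C ← B W.      b1 W A B C ← C W.
```

A program containing these rules *defines* the set of strings $n$ such that `s` $n$ is true, for a chosen constant `s`.

**Theorem 5.** *The sets defined by finite pure programs are exactly the $\Sigma^1_2$ sets of strings. The truth values of closed terms in such programs do not depend on $\kappa$.*

*Proof of the upper bound.* We characterize the truth of a closed term $u$ by countable certificates. Falsity is treated in the same way.

Suppose a constant or variable $h$ is interpreted by ${\downarrow}G$. Then $(\bar B\Rightarrow s)$ belongs to the value of $h\,E_1\cdots E_m$ iff $G$ contains a token $(C_1,\dots,C_m,\bar B'\Rightarrow s)$ such that each $C_j$ is included in the value of $E_j$ and each $B'_i\subseteq{\downarrow}B_i$. By recursion on terms, "$E$ has truth value $s$" thus becomes a first-order statement about signs, arities, premises, the generating sets and $\sqsubseteq$. The relation $\sqsubseteq$ occurs only positively in it.

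A *certificate* is a structure whose elements have signs, arities and premise sets. It carries relations $\#$ and $\sqsubseteq$, subsets $W_p$, and relations $S_{p,q}\subseteq W_p\times W_q$, and it satisfies three conditions.

1. The relations $\#$ and $\sqsubseteq$ satisfy the equivalence and the implication of Definition 3, respectively. All premise sets and all $W_p$ are coherent.
2. No infinite path has infinitely many positive elements, either along premises or along the $S_{p,q}$, viewed as a graph on pairs $(p,a)$.
3. Each $a=(\bar A\Rightarrow s)\in W_p$ satisfies $\Psi_P(I)(p)[{\downarrow}\bar A]=s$, where $I(q)={\downarrow}\{b\mid S_{p,q}(a,b)\}$. Moreover, $u$ is true under $p\mapsto{\downarrow}W_p$.

Condition 3 is expressed by countable conjunctions and disjunctions of the first-order statements above.

If $u$ is true, then $T$ is a certificate. Take $W_p=\mathcal M(p)$. Let $S_{p,q}(a,b)$ mean $b\in w_\xi^s(q)$, where $s$ is the sign of $a$ and $\xi$ is least with $a\in w_\xi(p)$. Any countable elementary substructure is again a certificate.

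Conversely, solve the equations described by a countable certificate. The resulting tokens are founded, by Condition 2. Induction on ranks shows that the certificate's $\#$ is the real conflict relation, and its $\sqsubseteq$ maps into the real one by coinduction. So the tokens lie in $T$, and Condition 3 holds for them in $D$. Rank the graph $S$, and let $z_\xi(p)$ be generated by the $a\in W_p$ with $(p,a)$ of rank at most $\xi$. This is an induction, so $u$ is true by Lemma 1.

For structures on a subset of $\mathbb N$, Conditions 1 and 3 are $\Delta^1_1$ and Condition 2 is $\Pi^1_1$, uniformly in $u$. So truth is $\Sigma^1_2$, and the characterization does not mention $\kappa$.

*Proof of the lower bound.* We make the well-founded model search for ordinal ranks, as in the tree of Shoenfield (1961). Let $S$ be $\Sigma^1_2$.

*Normal form.* There are trees $\mathcal T(n,x)\subseteq\mathbb N^*$, each containing the root, such that $n\in S$ iff $\mathcal T(n,x)$ is well-founded for some $x\in2^\omega$. Membership of a sequence $t$ is decidable from $n$ and $x{\restriction}|t|$.

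Enumerate $\mathbb N^*$ computably and without repetition as $t_0,t_1,\dots$, with prefixes first. Then $|t_m|\le m$. Let $j(m)\le m$ be the index of the parent of $t_{m+1}$ if $t_{m+1}\in\mathcal T(n,x)$, and $0$ otherwise. So $n\in S$ iff there are $x$ and ordinals $\alpha_m<\kappa$ with

$$\alpha_{m+1}<\alpha_{j(m)}\quad\text{for all }m.\tag{5}$$

The relation that holds of $n$, $x{\restriction}(m+1)$ and $x{\restriction}j(m)$ is decidable. We define it by a predicate `par` that simulates a halting stack machine. Control states are constants and stacks are their arguments. Pushing applies `b0` or `b1`, and inspecting a stack applies it to three continuations. Runs are finite and deterministic, so the fixpoint equations give `par` the correct two-valued answer on strings.

*The program.* We add the following rules.

```
c K             ← ∼(K c).
init C W K      ← C K.
ext N T V C W K ← par N W V, C K.
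ext N T V C W K ← ∼(par N W V), T W K.
p N V T         ← ∼(T (b0 V) (q N (b0 V) T)), ∼(T (b1 V) (q N (b1 V) T)).
q N V T C       ← p N V (ext N T V C).
s N             ← ∼(p N nil (init c)).
```

We identify strings, `init` and `ext` with their values under $\mathcal M$. Strings are compact. For instance, if $\sigma={\downarrow}V$, then $\sigma0$ is generated by the tokens $(\emptyset,\{(V\Rightarrow s)\},\emptyset\Rightarrow s)$ and by one negative token for each arity other than 3.

Let $\Theta(y)$ be the element with $\Theta(y)[k]=\neg k[y]$ that is false at all other arities. Then $\mathcal M(\mathtt c)$ is a fixpoint of $\Theta$, and $\Theta$ preserves compactness. For $\alpha<\kappa$, put $c_\alpha=\bigcup_{\beta<\alpha}\Theta(c_\beta)$. These are compact elements below $\mathcal M(\mathtt c)$, and

$$c_\alpha[k]=\mathbf t\iff k[c_\beta]=\mathbf f\text{ for some }\beta<\alpha.\tag{6}$$

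We claim that $\mathcal M(\mathtt c)=\bigcup_{\alpha<\kappa}c_\alpha$. Tokens of $\mathcal M(\mathtt c)$ of arity other than 1 lie in $c_1$. If $(A\Rightarrow s)\in\mathcal M(\mathtt c)$, then $A$ contains some $(B\Rightarrow\neg s)$ with $B\subseteq\mathcal M(\mathtt c)$. One of these two tokens is positive, so the members of $B$ have smaller rank than $(A\Rightarrow s)$. By induction and regularity, $B\subseteq c_\beta$ for some $\beta<\kappa$. Hence $(A\Rightarrow s)\in c_{\beta+1}$.

Given $x$ and ordinals $\alpha_m$, put $v_m=x{\restriction}m$ and define the tables
$$J_0=\mathtt{init}\cdot c_{\alpha_0},\qquad J_{m+1}=\mathtt{ext}\cdot n\cdot J_m\cdot v_{m+1}\cdot c_{\alpha_{m+1}}.$$
For each string $\sigma$, the function $J_m[\sigma,\cdot]$ equals some $c_{\alpha_i}[\cdot]$. In particular,

$$J_m[v_{m+1},k]=c_{\alpha_{j(m)}}[k].\tag{7}$$

*If `s` $n$ is true, then $n\in S$.* By the claim and continuity, $\mathcal M(\mathtt p)[n,v_0,J_0]=\mathbf f$ for some $\alpha_0$. Suppose $\mathcal M(\mathtt p)[n,v_m,J_m]=\mathbf f$. One of the two literals in the rule for `p` is false, and we let it determine the next bit of $x$. Then $J_m[v_{m+1},k]=\mathbf t$ for $k=\mathcal M(\mathtt q)\cdot n\cdot v_{m+1}\cdot J_m$. By (6) and (7), there is $\alpha_{m+1}<\alpha_{j(m)}$ with $k[c_{\alpha_{m+1}}]=\mathbf f$. This means $\mathcal M(\mathtt p)[n,v_{m+1},J_{m+1}]=\mathbf f$. Continuing, we obtain (5).

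*If $n\in S$, then `s` $n$ is true.* Take $x$ and ordinals satisfying (5). Let $J'_m\subseteq J_m$ be the least element that agrees with $J_m$ on all pairs $(\sigma,k)$ with $\sigma$ a string. It is compact, because the strings and the $c_{\alpha_i}$ are.

Let $z$ agree with $\mathcal M$ except on `p`, `q` and `s`. Make `p` false above the tuples $(n,v_m,J'_m)$, and `q` false above the tuples $(n,v_{m+1},J'_m,c_{\alpha_{m+1}})$. Leave these three constants undefined elsewhere. By compactness, $z$ is an interpretation.

The values just declared false are false in $\Psi_P(z)$. For `q`, this holds because $\mathtt{ext}\cdot n\cdot J'_m\cdot v_{m+1}\cdot c_{\alpha_{m+1}}$ includes $J'_{m+1}$. For `p`, the element $k=z(\mathtt q)\cdot n\cdot v_{m+1}\cdot J'_m$ has $k[c_{\alpha_{m+1}}]=\mathbf f$. By (5), (6) and (7), the literal for the next bit of $x$ is false.

The rules for the other constants do not mention `p`, `q` or `s`. So we obtain an induction by making these three undefined throughout $(w_\xi)$ and appending $z$. By Lemma 1, $\mathcal M(\mathtt p)[n,v_0,J'_0]=\mathbf f$. Since $J'_0\subseteq\mathtt{init}\cdot\mathcal M(\mathtt c)$, the atom `s` $n$ is true. ∎

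Truth in the well-founded model of a finite first-order program is $\Pi^1_1$ (Van Gelder 1993; Schlipf 1995). The same holds for HiLog, which translates into first-order programs. Since some $\Sigma^1_2$ sets are not $\Pi^1_1$, we obtain the following.

**Corollary 4.** *No computable translation of finite pure programs and queries into first-order or HiLog programs and queries, under their well-founded semantics, preserves and reflects truth.*

## 6 Conclusion

The extensional well-founded semantics of higher-order programs does not need types. One approximation space interprets self-application, represents all the typed spaces when $\kappa$ is large enough, and computes well-founded fixpoints by $Y$. The resulting semantics extends the typed one and refines that of HiLog, and its finite pure programs define exactly the $\Sigma^1_2$ sets.

Two features do not carry over. We do not treat the unification of predicates in HiLog, which inspects their names and so is not extensional. Exactness also remains a typed notion. Suppose a set $\mathcal E\subseteq D$ consisted of precisely those $x$ with $x[y]\neq\mathbf u$ for all $y\in\mathcal E$. Then it would contain the value of Russell's predicate `r`, although `r r` is undefined.

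Our notion of extensionality compares predicates on all arguments from $D$. We leave open whether agreement on closed terms already makes two predicates interchangeable. We also leave open whether every extensional semantics satisfying Theorems 3 and 4 must be as complex as the one given here.
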